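\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\RE}[2]{\operatorname{RE}(#1\|#2)}
\newcommand{\ind}[1]{[\![#1]\!]}
\DeclareMathOperator{\logit}{logit}

\title{The Limits of Soft-Bayes:\\ Uncoupled Learners for Mixtures of Experts with Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soft-Bayes competes with all mixtures of $N$ experts over $T$ rounds with regret $O(\sqrt{NT\ln N})$. It computes the weight of each expert from that expert's losses and the learner's losses alone. We call learners with this property uncoupled, and prove that all of them suffer regret $\Omega(\sqrt{NT})$ when $N\le T\le e^{cN}$, although unrestricted learners achieve $O(N\ln T)$. The bound is tight, needs no restriction on memory or computation, and survives the help of a coordinator who broadcasts order $N/\ln T$ bits. For any fixed $N\ge6$ the regret is still polynomial in $T$. Finally, we exhibit one sequence on which Soft-Bayes suffers $\Omega(\sqrt{NT\ln N})$ even if its learning rates are chosen in hindsight.
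\end{abstract}

\section{Introduction}

A mixture of experts can predict well even though each of its members predicts badly. It is therefore surprising that one can compete with all mixtures while judging every expert on its own record, as the Soft-Bayes algorithm of \citet{OLL} does. We determine how far this principle can be taken.

\paragraph{Setup}
Let $\cW$ be the probability simplex on $N$ experts. In round $t$ a deterministic learner chooses $w_t\in\cW$ from the past. It then sees the probability $p^i_t\in[0,1]$ that each expert $i$ gave to the new symbol, and loses $-\ln M_t$, where $M_t=\sum_i w^i_tp^i_t$. Every $p_t\in[0,1]^N$ can occur, even with a binary alphabet. In terms of the \emph{ratios} $q^i_t=p^i_t/M_t$, the regret against $a\in\cW$ is
\[
\cR_T(a)=\sum_{t=1}^T\ln\sum_{i=1}^N a^iq^i_t\,.
\]

The universal portfolio of \citet{Cov} has regret $O(N\ln T)$, which is optimal for large $T$ \citep{OC}. This order is now attainable in polynomial time \citep{JOG}, even at a cost per round independent of $T$ \citep{JSS}. These algorithms record how the experts vary together. Soft-Bayes does not, and guarantees $2\sqrt{NT\ln N}+\ln N$ in $O(N)$ time per round. \citet{OLL} propose several refinements, including self-confident learning rates, an online correction, one rate per expert and mixtures of rates. One may hope that some refinement of this kind closes the gap between $\sqrt T$ and $\ln T$.

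The lower bounds we know of leave this possibility open. The square-root bounds for convex aggregation \citep{Tsy} apply to all learners, but need $N$ to be of order $\sqrt T$ or more. Others concern particular algorithms: exponentiated gradient (EG) and online gradient descent \citep{OLL}, follow-the-regularised-leader with the log-barrier \citep{ZAK}, and AdaGrad with low-rank experts \citep{HKLM}. We know of no earlier lower bound beyond the minimax one even for a well-tuned Soft-Bayes.

\paragraph{Contributions}
Section~\ref{sec:model} defines the class of uncoupled learners, which contains Soft-Bayes, EG and many other linear-time algorithms. The main result (Section~\ref{sec:main}) is that every learner in the class has worst-case regret
\begin{equation}\label{eq:main}
\Omega\big(\sqrt{NT}\big)\qquad\text{whenever }T\ge N\ge C\ln T\,.
\end{equation}
In particular, none has a bound of the form $\mathrm{poly}(N)\,T^{1/2-\delta}$ with $\delta>0$. The result tolerates some communication and extends to the shifting regret. For $6\le N<C\ln T$ we prove the weaker bound $\Omega(T^{1/3})$. Section~\ref{sec:rates} shows that \eqref{eq:main} is attained with one learning rate per expert, whereas a shared learning rate always costs the further factor $\sqrt{\ln N}$ in the bound of \citet{OLL}.

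\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$, $\ind{\cdot}$ for the indicator, $\RE{Q}{P}$ for relative entropy and $\logit y=\ln\frac y{1-y}$. The letters $c$ and $C$ denote positive absolute constants, which may differ between statements. We let $\nu_\pi$ be the law of a variable that is uniform on $[0,1]$ with probability $\pi$ and zero otherwise. Its mean is $\pi/2$.

\section{Uncoupled learners}\label{sec:model}

A learner is \emph{uncoupled} if its weights have the form
\begin{equation}\label{eq:model}
w^i_t=\frac{v^i_t}{\sum_jv^j_t}\,,\qquad
v^i_t=V^i_t\big(p^i_1,M_1,\dots,p^i_{t-1},M_{t-1}\big)>0\,.
\end{equation}
We call $v^i_t$ the \emph{score} of expert $i$. The $V^i_t$ are arbitrary Borel functions and may depend on $N$ and $T$. Positivity costs nothing, since a learner that can be led to give an expert zero weight has infinite regret. The name is borrowed from the uncoupled game dynamics of \citet{HM}.

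Soft-Bayes starts from uniform weights and updates them by
\begin{equation}\label{eq:sb}
w^i_{t+1}=w^i_t\big(1-\eta_t+\eta_tq^i_t\big)\,.
\end{equation}
It is uncoupled for every fixed schedule $(\eta_t)$, with or without the online correction. So is the multi-learning-rate version of \citet{OLL}, and so is EG \citep{HSSW}, whose score is $\exp(\sum_{s<t}\eta_sq^i_s)$. More generally, the instantaneous regret to expert $i$ for the linearised loss is $q^i_t-1$. Hence ML-Prod \citep{GSE}, Squint \citep{KE} and all forecasters with an additive potential \citep{CL} are uncoupled when run on this loss.

\paragraph{Bayesian interpretation}
\citet{OLL} view Soft-Bayes as a Bayesian mixture of the self-referential meta-experts $(1-\eta)M_t+\eta p^i_t$. These are also the fractional Kelly traders of \citet{BLP}, with $M_t$ as the market price. Suppose that each trader sets its own fraction $\eta^i_t$, by any rule, from its past predictions and the past prices. The learner is then of the form \eqref{eq:model}, with score equal to $\eta^i_t$ times the trader's wealth. Our lower bounds therefore apply to all such markets.

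\paragraph{Communication}
Information can pass between experts through $M_t$. When $N=2$ each expert can reconstruct the predictions of the other, so the universal portfolio is itself uncoupled. A lower bound must close this channel.

We also allow explicit help. A \emph{$B$-bit coordinator} sees the entire past and broadcasts at most $B$ bits in total, at times of its choice. The scores may depend on the bits sent so far and on their times. For example, $\log_2T$ bits suffice to halve a shared learning rate from $1$ down to $1/T$ at arbitrary data-dependent times.

\section{Failure of uncoupled learners}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $B\ge0$, $T\ge2$ and $T\ge N\ge C(B+1)\ln T$. For every uncoupled learner with a $B$-bit coordinator there are a sequence of predictions and an $a\in\cW$ such that
\[
\cR_T(a)\ge c\sqrt{NT}\,.
\]
\end{theorem}

The idea is to give a hidden set $S$ of experts an advantage of $\eps\approx\sqrt{N/T}$ per round. Noise of variance of order $N$ prevents any expert from telling whether it is in $S$, so the scores cannot single out $S$. The noise must cancel exactly in two sums. It must cancel in the average over $S$, or the curvature of the logarithm would destroy the advantage. It must also cancel under the learner's weights, so that $M_t$ is constant and carries no information. The difficulty is to achieve both for arbitrary scores without altering the law of what any single expert sees.

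We use three lemmas, proved in Appendix~\ref{app:tech}. The first is a form of systematic sampling \citep{Mad}. The second is close to results on sums of dependent uniform variables \citep{MWW}. The third adapts the entropy argument of \citet{GLSS} to an adaptively chosen coupling.

\begin{lemma}\label{lem:sys}
For $k\ge1$ and $\pi\in(0,1]$ there are variables $X^1,\dots,X^k$, each of law $\nu_\pi$, such that at most $k\pi+1$ are nonzero and
$|\sum_ib_i(X^i-\pi/2)|\le1$ for all $1\ge b_1\ge\dots\ge b_k\ge0$.
\end{lemma}

\begin{lemma}\label{lem:abs}
Let $\pi\le1/2$ and $\lambda=k\pi$. Let $Y$ be a random variable with $\E Y=0$ and $|Y|\le\lambda/10-6$. From $Y$ and independent randomness one can construct $X^1,\dots,X^k$, each of law $\nu_\pi$, such that at most $\lambda+5$ are nonzero and
$\sum_i(X^i-\pi/2)=Y$.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $X_0,\dots,X_T$ be random vectors in $[0,1]^n$ and $s\ge1$ an integer. Suppose that for every $t$, conditionally on $X_0,\dots,X_{t-1}$:
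\begin{itemize}
\item[(i)] the law of $X^i_t$ depends only on $X^i_0,\dots,X^i_{t-1}$;
\item[(ii)] either the coordinates of $X_t$ are independent, or each is nonzero with probability at most $1/2$ and at most $s$ of them are nonzero.
\end{itemize}
Let $F=\sum_if_i(X^i_0,\dots,X^i_T)$ with $f_i\in\{0,1\}$, and let $\delta>0$. Then each of the events $F\ge\E F+\delta n$ and $F\le\E F-\delta n$ has probability at most $\exp(-2\delta^2n/(5s))$.
\end{lemma}

It is essential that the last bound does not depend on $T$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set
\[
n=N-1,\qquad\rho=\frac1{200},\qquad\Lambda=60000,\qquad\pi=\frac\Lambda n,\qquad\eps=\frac1{10\sqrt{T\pi}}\,.
\]
Then $\eps\le1/10$, and $\pi\le1/3$ if $C$ is large. We assume $B=0$ until the last step.

\emph{Step 1: the ratios.}
We will find nonnegative vectors $q_t$ with
\begin{equation}\label{eq:balance}
\sum_{i=1}^Nv^i_t(q^i_t-1)=0
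\end{equation}
and play $p_t=e^{-T}q_t$. Then $M_t=e^{-T}$, so we may treat $v^i_t$ as a function of $q^i_1,\dots,q^i_{t-1}$. For $i\in[n]$ we take
\begin{equation}\label{eq:q}
q^i_t=1+\sigma^i_t\Big(\frac{2X^i_t}{\pi}-1\Big),\qquad
\sigma^i_t=\min\Big\{1,\frac{\theta_t}{v^i_t}\Big\},
\end{equation}
where $X^i_t\in[0,1]$ is random and $\theta_t>0$ is deterministic. Thus $v^i_t$ is a function of $X^i_1,\dots,X^i_{t-1}$, and $0\le q^i_t\le2/\pi\le e^T$. The last ratio $q^N_t$ will be determined by \eqref{eq:balance}. It might give $p^N_t>1$. We extend the learner arbitrarily to such inputs, and remove them in Step~6.

\emph{Step 2: the thresholds.}
Call the process in which all $X^i_t$ are independent with law $\nu_\pi$ the \emph{reference process}. Given $\theta_1,\dots,\theta_{t-1}$, it determines the law of each $v^i_t$. Let $\theta_t$ be the least $x$ for which $\sum_{i\le n}\Pr(v^i_t\le x)\ge n/2$ in this process.

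Call $i\in[n]$ \emph{light} in round $t$ if $v^i_t<\theta_t$, or if $v^i_t=\theta_t$ and $i\le j_t$. Otherwise call it \emph{heavy}. We choose the deterministic index $j_t$ so that the expected number of light experts in the reference process lies in $[n/2,n/2+1]$. Let $L_t$ and $H_t$ be the sets of light and heavy experts. Then
\begin{equation}\label{eq:units}
\sigma^i_t=1\text{ and }v^i_t\le\theta_t\quad\text{on }L_t\,,\qquad\qquad
v^i_t\sigma^i_t=\theta_t\quad\text{on }H_t\,.
\end{equation}
The numbers $\theta_t$ and $j_t$ are now fixed.

\emph{Step 3: the hidden set.}
Put each $i\in[n]$ in $S$ independently with probability $\rho$, and let $X^i_0=\ind{i\in S}$. In the actual process, the law of $X^i_t$ given $X_0,\dots,X_{t-1}$ will be $\nu_{\pi^i_t}$, where
\[
\pi^i_t=\begin{cases}(1+\eps)\pi&i\in L_t\cap S,\\(1-\eps)\pi&i\in H_t\setminus S,\\ \pi&\text{otherwise.}\end{cases}
\]
This satisfies condition (i) of Lemma~\ref{lem:conc}, however the coordinates are coupled. Call round $t$ \emph{good} if
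\[
|S|\le2\rho n,\qquad|L_t\cap S|\ge\rho n/4,\qquad|H_t\setminus S|\ge n/4\,.
\]
This is decided before $X_t$ is drawn. In a round that is not good we draw the coordinates independently and disregard \eqref{eq:balance}. Such rounds serve only to define the process, and the final sequence will contain none.

\emph{Step 4: the coupling in a good round.}
Condition on the past, drop the index $t$, and put $Z^i=\sigma^i(X^i-\pi^i/2)$. We arrange that
\begin{equation}\label{eq:cancel}
\sum_{i\in S}Z^i=0\qquad\text{and}\qquad\sum_{i\le n}v^iZ^i=0\,.
\end{equation}

First apply Lemma~\ref{lem:sys} to $H\cap S$ in decreasing order of $\sigma^i$, and to $L\setminus S$ in decreasing order of $v^i$. By \eqref{eq:units},
\[
\Big|\sum_{H\cap S}Z^i\Big|\le1,\qquad
\Big|\sum_{H\cap S}v^iZ^i\Big|\le\theta,\qquad
\Big|\sum_{L\setminus S}v^iZ^i\Big|\le\theta\,.
\]

Next apply Lemma~\ref{lem:abs} to $L\cap S$, with parameter $(1+\eps)\pi$ and the zero-mean variable $Y=-\sum_{H\cap S}Z^i$. This is allowed because $\lambda=(1+\eps)\pi|L\cap S|$ lies in $[75,660]$. Since $\sigma^i=1$ on $L$, the first identity in \eqref{eq:cancel} follows. At most $665$ of these $X^i$ are nonzero. Hence both $\sum_{L\cap S}v^iX^i$ and its mean lie in $[0,665\,\theta]$, and $|\sum_{L\cap S}v^iZ^i|\le665\,\theta$.

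Finally apply Lemma~\ref{lem:abs} to $H\setminus S$, with parameter $(1-\eps)\pi$ and
\[
Y=-\frac1\theta\sum_{i\in L\cup S}v^iZ^i\,.
\]
This is allowed because $\E Y=0$, $|Y|\le667$ and $\lambda\ge0.9\Lambda/4=13500$. Since $v^i\sigma^i=\theta$ on $H$, the second identity follows.

Every $X^i$ has the law required in Step~3, and at most $(1+\eps)\Lambda+12\le2\Lambda$ are nonzero. So condition (ii) of Lemma~\ref{lem:conc} holds in every round with $s=2\Lambda$.

By \eqref{eq:q} we have $q^i-1=2Z^i/\pi+\sigma^i(\pi^i/\pi-1)$. In a good round, \eqref{eq:units} and \eqref{eq:cancel} therefore give
\begin{align}
\frac1{|S|}\sum_{i\in S}q^i&=1+\eps\,\frac{|L\cap S|}{|S|}\ge1+\frac\eps8\,,\label{eq:gain}\\
\sum_{i\le n}v^i(q^i-1)&=\eps\Big(\sum_{L\cap S}v^i-\theta|H\setminus S|\Big)\le\eps\theta\Big(2\rho n-\frac n4\Big)<0\,.\notag
\end{align}
In particular, the solution $q^N$ of \eqref{eq:balance} is at least $1$.

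\emph{Step 5: all rounds can be good.}
We have $\RE{\nu_{(1\pm\eps)\pi}}{\nu_\pi}\le\pi\eps^2/(1-\pi)\le2\pi\eps^2$. Fix $i$ and condition on $X^i_0$. By the chain rule, the law of $(X^i_1,\dots,X^i_T)$ has relative entropy at most $2T\pi\eps^2=1/50$ with respect to its reference law. By Pinsker's inequality, the probability that $i$ is light in round $t$ is within $1/10$ of its reference value. Hence
\[
\E|S|=\rho n,\qquad\E|L_t\cap S|\ge0.4\rho n,\qquad\E|H_t\setminus S|\ge(1-\rho)(0.4n-1)\ge0.3n\,.
\]
If round $t$ is not good, one of these three counts deviates from its mean by at least $\rho n/10$, in a specified direction. Each count has the form of $F$ in Lemma~\ref{lem:conc}, so
\begin{equation}\label{eq:bad}
\Pr(\text{round $t$ is not good})\le3e^{-c_0n},\qquad c_0=\frac{\rho^2}{500\Lambda}\,.
\end{equation}
For large $C$ we have $3Te^{-c_0n}<1$. Fix a realisation in which every round is good.

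\emph{Step 6: the regret.}
If $q^N_t\le e^T$ for all $t$, the sequence is legal. Let $a$ be uniform on $S$. By \eqref{eq:gain},
\[
\cR_T(a)\ge T\ln(1+\eps/8)\ge\frac{T\eps}9=\frac1{90}\sqrt{\frac{nT}\Lambda}\,.
\]
Otherwise let $t$ be the first round with $q^N_t>e^T$. Then $w^N_t<e^{-T}$ by \eqref{eq:balance}. Replace round $t$ by one in which only expert $N$ gives positive probability to the symbol, and let all experts give probability $1$ afterwards. All earlier ratios of expert $N$ are at least $1$, so the regret against it is at least $T\ge\sqrt{NT}$.

\emph{Step 7: the coordinator.}
A transcript is a list of at most $B$ pairs of a round and a bit, so there are at most $(2T+1)^B$ transcripts. Fixing a transcript $\kappa$ gives an uncoupled learner, and Steps 1--4 give a process $P_\kappa$ for it. The threshold, the index $j_t$ and the sampling rule of $P_\kappa$ in round $t$ depend only on the messages sent up to that round.

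Play against the true learner by using, in each round, the rule for the transcript so far, and stop at the first round that is not good. On the histories that produce transcript $\kappa$ by round $t$, this process agrees with $P_\kappa$. By \eqref{eq:bad}, it stops in round $t$ with transcript $\kappa$ with probability at most $3e^{-c_0n}$. The total probability of stopping is at most $3T(2T+1)^Be^{-c_0n}$, which is less than $1$ for large $C$. Step~6 applies unchanged.
\end{proof}

\subsection{Shifting regret}

The $K$-shifting regret compares the learner with a mixture that is constant on each of $K$ consecutive segments. With the online correction and a rate tuned to $K$, \citet{OLL} obtain $O(\sqrt{KNT\ln(NT)})$. Within the class, only the logarithm could be improved.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main}, for $1\le K\le T/N$ the worst-case $K$-shifting regret is at least $c\sqrt{KNT}$.
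\end{corollary}

\begin{proof}
After any fixed past, the learner is again uncoupled with a $B$-bit coordinator. Apply Theorem~\ref{thm:main} to $K$ successive segments of length $\lfloor T/K\rfloor$, and let all experts agree in the remaining rounds.
\end{proof}

\subsection{Few experts}

The condition $N\ge C\ln T$ comes from the union bound over rounds. Without it we can still exclude logarithmic regret.

\begin{theorem}\label{thm:few}
For $N\ge6$ and $T\ge C$, every uncoupled learner has worst-case regret at least $cT^{1/3}$.
\end{theorem}

The proof is in Appendix~\ref{app:few}. Its adversary does not prevent communication, but makes the learner pay for it in regret. A learner with small regret must then have a long window with almost no communication, and an advantage can be hidden in that window.

\section{The role of the learning rate}\label{sec:rates}

A learning rate that is retuned from all the data in every round is not covered by Theorem~\ref{thm:main}. For the update \eqref{eq:sb} we can show that no such tuning helps, even with knowledge of the future.

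\begin{theorem}\label{thm:shared}
For $N\ge4$ and $T\ge CN\ln N$ there are a sequence of predictions and an $a\in\cW$ such that Soft-Bayes \eqref{eq:sb} suffers
\[
\cR_T(a)\ge c\sqrt{NT\ln N}\qquad\text{for all }\eta_1,\dots,\eta_T\in[0,1]\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:shared}. Since the sequence does not depend on the rates, the bound covers randomised rates. It also covers every Bayesian mixture over rate sequences, whose loss is at least that of its best component.

With one rate per expert the factor $\sqrt{\ln N}$ disappears, which shows that Theorem~\ref{thm:main} is tight. We let the rate grow with the weight, as the Prod variants of \citet{ZM} do for bandits. Let $W^i_1=1$ and
\begin{equation}\label{eq:multi}
\eta^i_t=\eta(1+W^i_t),\qquad v^i_t=\eta^i_tW^i_t,\qquad W^i_{t+1}=W^i_t\big(1-\eta^i_t+\eta^i_tq^i_t\big)\,.
\end{equation}

\begin{theorem}\label{thm:upper}
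For $T\ge N$ and $\eta=1/(4\sqrt{NT})$, the uncoupled learner \eqref{eq:multi} has $\cR_T(a)\le5\sqrt{NT}$ for all $a\in\cW$. Hence the minimax regret of uncoupled learners is $\Theta(\sqrt{NT})$ for $T\ge N\ge C\ln T$.
\end{theorem}

\begin{proof}
Since $\sum_iv^i_t(q^i_t-1)=0$, induction gives $W^i_t>0$, $\sum_iW^i_t=N$ and $\sum_i\eta^i_t=2\eta N\le1/2$. Let $G^i_t=W^i_{t+1}/W^i_t\ge1-\eta^i_t$. Then $1/G^i_t-1\le4\eta N$ and $\ln G^i_t+2\eta^i_t\ge0$. We use $\ln x\le x-1$ and then bound a maximum by a sum of nonnegative terms, as in the loss injection of \citet{OLL}:
\[
\ln\sum_ia^iq^i_t\le\max_i\ln G^i_t+\sum_ia^i\Big(\frac{q^i_t}{G^i_t}-1\Big)
\le\sum_i\ln G^i_t+\sum_ia^i\,\frac{q^i_t-1}{G^i_t}+8\eta N\,.
\]
Over all rounds the first term adds up to $\sum_i\ln W^i_{T+1}\le0$. For the second, let $\phi(W)=W/(1+W)$. Then
\[
\frac{q^i_t-1}{G^i_t}=\frac1\eta\Big(1-\frac{\phi(W^i_t)}{\phi(W^i_{t+1})}\Big)\le\frac1\eta\ln\frac{\phi(W^i_{t+1})}{\phi(W^i_t)}\,,
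\]
which telescopes to at most $(\ln2)/\eta$. So $\cR_T(a)\le(\ln2)/\eta+8\eta NT\le5\sqrt{NT}$.
\end{proof}

\section{Conclusion}

Judging each expert on its own record costs regret $\Theta(\sqrt{NT})$ for all horizons from $N$ to $e^{cN}$. Soft-Bayes with the best shared rates is a factor of order $\sqrt{\ln N}$ from this limit. Any larger improvement must use information about how the experts vary together. Several questions remain.

\paragraph{Few experts}
We did not optimise the constants, and the proof of Theorem~\ref{thm:main} gives $C$ of roughly $10^{13}$. For fixed $N\ge6$ and $T\to\infty$ we only know that the exponent of $T$ lies in $[1/3,1/2]$. The cases $N=3,4,5$ are open.

\paragraph{Other learners}
Our results restrict information rather than running time. They do not decide the conjecture of \citet{OLL} that logarithmic regret is impossible in linear time. They also do not cover randomised scores against an oblivious adversary, or mirror descent with the log-barrier, whose projection shares one real number in every round.

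\paragraph{Communication}
Logarithmic regret at long horizons needs $\Omega(N/\ln T)$ bits from a coordinator. It would be interesting to know the full trade-off between communication and regret.

\appendix

\section{Technical results}\label{app:tech}

\begin{proof}[Proof of Lemma~\ref{lem:sys}]
Let $U,V$ be independent and uniform on $[0,1)$. Select index $i$ if $\lfloor i\pi+V\rfloor>\lfloor(i-1)\pi+V\rfloor$, which has probability $\pi$. Give the selected indices the values $U,1-U,U,\dots$ in order, and give the others zero. Each $X^i$ has law $\nu_\pi$.

The number selected in $[l]$ is $r=\lfloor l\pi+V\rfloor$, which is within $1$ of $l\pi$. Their values sum to within $1/2$ of $r/2$. Hence $|\sum_{i\le l}(X^i-\pi/2)|\le1$ for all $l$, and summation by parts gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:abs}]
The hypothesis implies $\lambda\ge60$. Let $j=\lfloor\lambda/5\rfloor$. Draw five independent numbers from $\nu_{(\lambda-5j)/5}$ and write their sum as $(\lambda-5j)/2+Y_0$. Then $\E Y_0=0$ and $|Y-Y_0|\le\lambda/10-1\le j/2$. So
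\[
f=\frac12+\frac{Y-Y_0}j
\]
lies in $[0,1]$ and has mean $1/2$.

Let $U,V$ be new independent uniform variables on $[0,1)$, and put
\[
b=\lfloor f+U\rfloor,\qquad U'=f+U-b,\qquad V'=\frac{b+V}2\,.
\]
Given $f$, the variable $U'$ is uniform. The bit $b$ has mean $\E f=1/2$ and is independent of $V$, so $V'$ is uniform too. Thus each of the five numbers
\[
U',\quad1-U,\quad V',\quad V',\quad1-V
\]
is uniform, and their sum is $f+2$.

Take $j$ copies of these five numbers together with the first five. The total is $\lambda/2+Y$. Assign these $5j+5\le\lambda+5\le k$ numbers to distinct indices chosen uniformly at random, and set the other $X^i$ to zero. For a Borel set $A\subseteq(0,1]$ of measure $|A|$,
\[
\Pr(X^i\in A)=\frac{5j+(\lambda-5j)}k\,|A|=\pi|A|\,.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We first show that if a law $P$ on $[0,1]^n$ satisfies (ii) and $Q\ll P$, then their marginals satisfy
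\begin{equation}\label{eq:sub}
\sum_i\RE{Q_i}{P_i}\le5s\,\RE QP\,.
\end{equation}
For a product law this is standard, with constant $1$. For the other case, extend relative entropy to finite measures by
\[
\RE\alpha\beta=\int\ln\frac{d\alpha}{d\beta}\,d\alpha-|\alpha|+|\beta|\,,
\]
where $|\cdot|$ is total mass. This quantity does not increase under restrictions or measurable maps. It is jointly convex and homogeneous, hence subadditive.

Let $Q_i^+,P_i^+$ be the restrictions of $Q_i,P_i$ to $(0,1]$, with masses $x$ and $y\le1/2$. The atom at zero contributes at most $(x-y)^2/(1-y)\le2(x-y)^2$ to $\RE{Q_i}{P_i}$. On the other hand,
\[
\RE{Q_i^+}{P_i^+}\ge x\ln\frac xy-x+y\ge\frac{(x-y)^2}2\,.
\]
So $\RE{Q_i}{P_i}\le5\RE{Q_i^+}{P_i^+}$.

For $l\in[s]$, restrict $P$ to vectors with at least $l$ nonzero coordinates, and map each to the index and value of its $l$th nonzero coordinate. Call the image $P^{(l)}$, and define $Q^{(l)}$ likewise. The measure $\sum_lP^{(l)}$ equals $P_i^+$ on $\{i\}\times(0,1]$, and similarly for $Q$. Therefore
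\[
\sum_i\RE{Q_i^+}{P_i^+}=\operatorname{RE}\Big(\sum_lQ^{(l)}\Big\|\sum_lP^{(l)}\Big)\le\sum_l\RE{Q^{(l)}}{P^{(l)}}\le s\,\RE QP\,,
\]
which proves \eqref{eq:sub}.

Now let $P$ be the law of the whole process, let $Q\ll P$, and let $P^i,Q^i$ be the laws of the path of coordinate $i$. By (i), $P(X^i_t\mid X^i_{<t})=P(X^i_t\mid X_{<t})$. The chain rule and convexity give
\[
\RE{Q^i}{P^i}\le\sum_t\E_Q\operatorname{RE}\big(Q(X^i_t\mid X_{<t})\,\big\|\,P(X^i_t\mid X_{<t})\big)\,.
\]
Sum over $i$, apply \eqref{eq:sub} to each conditional law, and use the chain rule again. This yields $\sum_i\RE{Q^i}{P^i}\le5s\,\RE QP$.

Finally, let $A$ be either deviation event, assume $P(A)>0$, and take $Q=P(\cdot\mid A)$. By Cauchy--Schwarz and Pinsker's inequality,
\[
2\delta^2n\le2\sum_i(\E_Qf_i-\E_Pf_i)^2\le5s\,\RE QP=5s\ln\frac1{P(A)}\,.\qedhere
\]
\end{proof}

\section{Failure with few experts}\label{app:few}

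\begin{proof}[Proof of Theorem~\ref{thm:few}]
Let $R<\infty$ be the worst-case regret, and let $\delta>0$ be a small absolute constant. Constants in $O(\cdot)$ do not depend on $\delta$, $N$ or $T$.

\emph{The rounds.}
Consider the triples $\{1,2,3\}$ and $\{4,5,6\}$. Fix a zero-mean random vector $z\in[-1/2,1/2]^6$ whose coordinates sum to zero on each triple. Choose it to have a density with a smooth square root on this four-dimensional subspace. In a round with drift $\eps\in[0,1]$ towards a triple $G$, draw a fresh $z$ and set
\[
y^i=(1+z^i)(1+\eps\ind{i\in G})\ \ (i\le6),\qquad y^i=0\ \ (i>6),\qquad p=\frac y{\max\{12\,w\cdot y,\,3\}}\,.
\]
Define the imbalance
\[
D(w)=\sum_{\{i,j\}\text{ within a triple}}(w^i-w^j)^2+\sum_{i>6}w^i,\qquad D_t=D(w_t)\,.
\]
The regret in the round against the uniform mixture on $G$ is $\ln(1+\eps)-\ln(w\cdot y)$. By Jensen's inequality its conditional mean is at least $\eps(1-w(G))/2$, where $w(G)=\sum_{i\in G}w^i$. For $\eps=0$ the mean is at least $c_1D(w)$ for an absolute $c_1\in(0,1]$. To see this, factor out the total weight of the first six experts, use $\ln(1+x)\le x-x^2/4$ for $|x|\le1/2$, and note that the covariance of $z$ is nonsingular on its subspace.

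\emph{A quiet window.}
Let $P_0$ be the process without drift. Under it $\sum_t\E D_t\le R/c_1$. Let $L=\lfloor c_1\delta^2T/(2R+2)\rfloor$. If $L=0$ then $R=\Omega(T)$, so assume $L\ge1$. Some window of $L$ consecutive rounds then has $\sum\E D_t\le\delta^2$. Let $P_G$ be the process with drift $\eps=\sqrt{\delta/L}$ towards $G$ in this window and none elsewhere. Let $\tau$ be the first round at which the running sum of $D_t$ in the window exceeds $\delta$, with $\tau=\infty$ if there is none.

\emph{Views.}
A \emph{view} $I$ is a set obtained from $[N]$ by deleting one expert from each triple. There are nine views. In a round of the window before $\tau$ we have $M_t=1/12$, and the four nonzero ratios in $I$ are a smooth function of $(z,w,\eps)$. When $D(w)=\eps=0$ this function is the affine bijection $z\mapsto(1+z^i)_{i\in I\cap[6]}$. Call the resulting law $\mu_I$.

Every $w$ is within $O(\sqrt{D(w)})$ of a vector with zero imbalance. For nearby parameters the map remains a diffeomorphism on a neighbourhood of the support of $z$, so the square root of the density of the ratios is smooth in the parameters. Their conditional law is therefore at squared Hellinger distance $O(D_t+\eps^2)$ from $\mu_I$.

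Define the \emph{modified record} of $I$, up to the end of the window, by replacing its ratios from round $\tau$ onwards with independent draws from $\mu_I$, keeping $M_t=1/12$. The conditional squared Hellinger distances then sum to $O(\delta)$ along every path. Compare with the process that draws these ratios from $\mu_I$ throughout the window, and draws everything else from its conditional law given them. By backward induction the Hellinger affinity is $1-O(\delta)$. The record has the same law in the two comparison processes built from $P_0$ and $P_G$. So the laws of the modified record under $P_0$ and $P_G$ are within $O(\sqrt\delta)$ in total variation.

\emph{The window stays quiet under $P_G$.}
Define $D^I_t$ like $D_t$, but with the weights renormalised on $I$ and only the pairs inside $I$. Because the learner is uncoupled, $D^I_t$ is a function of the record of $I$ before round $t$. We have
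\[
D_t\le\sum_ID^I_t\qquad\text{and}\qquad D^I_t\le64D_t\,.
\]
The second inequality is clear if $w_t(I)\ge1/4$. Otherwise a deleted expert has weight above $3/8$, so $D_t\ge1/64$, while $D^I_t\le1$.

Let $A_I$ be the event that the sum of $D^I_t$ over the window, computed from the modified record, exceeds $\delta/9$. If $\tau<\infty$ then some $A_I$ occurs. Conversely, $A_I$ implies that the sum of $D_t$ over the window exceeds $\delta/576$, so $P_0(A_I)\le576\delta$ by Markov's inequality. Hence $\tau<\infty$ has probability $O(\sqrt\delta)$ under both $P_0$ and $P_G$.

\emph{The regret.}
One of the experts $1$ and $4$ has, with $P_0$-probability at least $1/2$, a score no larger than the other's in at least half of the window. Let $G$ be its triple. This event is determined by one view. For small $\delta$, it therefore occurs together with $\tau=\infty$ with $P_G$-probability at least $1/4$. In the rounds concerned, $w_t(G)\le1/2+2\sqrt\delta\le2/3$. Every round has nonnegative conditional expected regret, so
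\[
R\ge\frac14\cdot\frac L2\cdot\frac\eps6=\frac{\sqrt{\delta L}}{48}\,.
\]
By the choice of $L$, this gives $R=\Omega(T^{1/3})$.
\end{proof}

\section{Failure of a shared learning rate}\label{app:shared}

\begin{proof}[Proof of Theorem~\ref{thm:shared}]
Let $m=\lfloor N/2\rfloor$, $n=\lfloor T/2\rfloor$ and $\eps=\sqrt{N\ln N/T}\le1$. The first group consists of experts $1,\dots,m$ and the second of the rest. Let $j_1,j_2,\dots$ cycle through $[m]$. For $k\in[n]$:
\begin{itemize}
\item In round $2k-1$, expert $N$ gives probability $1$, the rest of the second group give $e^{-\eps}$, and the first group give $0$.
\item In round $2k$, expert $j_k$ gives probability $1$ and all others give $0$.
\end{itemize}
If $T$ is odd, all experts agree in the last round. Let $a$ put weight $1/2$ on expert $N$ and $1/(2m)$ on each expert of the first group. A rate $\eta_t=1$ with $t<2n$ makes the next loss infinite, and later rates do not affect the regret. So assume that all $\eta_t<1$.

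Let $y_k$ and $y'_k$ be the total weight of the second group before and after round $2k-1$. Before that round, let $z_k$ be the share of expert $N$ within the second group, and $u_k(j)$ the share of expert $j$ within the first. Odd rounds leave $u$ unchanged and even rounds leave $z$ unchanged. With $\mu_k=z_k+(1-z_k)e^{-\eps}$, we have $\cR_T(a)=R_1+R_2+R_3$, where
\[
R_1=-\sum_k\ln\big(4y_k(1-y'_k)\big),\qquad R_2=-\sum_k\ln\big(m\,u_k(j_k)\big),\qquad R_3=-\sum_k\ln\mu_k\ge0\,.
\]
Put $\alpha_k=\logit y'_k-\logit y_k\ge0$ and $\xi_k=\logit y'_k-\logit y_{k+1}\ge0$. Since $y_k\le y'_k$, the $k$th term of $R_1$ is at least $\max\{0,\logit y'_k-\ln4\}$.

\emph{The cost of moving.}
By \eqref{eq:sb}, $u_{k+1}(j)=e^{-\xi_k}u_k(j)$ for $j\ne j_k$. Consider a block of indices $k,\dots,k+l-1$ with $l\le m$. The experts $j_k,\dots,j_{k+l-1}$ are distinct, so the product of their shares under $u_k$ is at most $l^{-l}$. The block thus contributes at least
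\[
-l\ln\frac ml+\sum_{r=0}^{l-1}(l-1-r)\,\xi_{k+r}
\]
to $R_2$. Cut $[n]$ into blocks of length $m$, with at most two shorter blocks at the ends, and average over the $m$ positions of the cuts. As $l\ln(m/l)\le m/e$,
\begin{equation}\label{eq:R2}
R_2\ge\frac{m-1}2\sum_{k\le n-m}\xi_k-m\ge\frac m4\sum_{k\le n-m}\xi_k-m\,.
\end{equation}

\emph{The speed of learning.}
In round $t=2k-1$ let $x=\eta_t/((1-\eta_t)M_t)$. Then $\alpha_k=\ln(1+x\mu_k)\ge\ln(1+xe^{-\eps})$. By concavity of the logarithm,
\begin{equation}\label{eq:z}
\logit z_{k+1}-\logit z_k=\ln\frac{1+x}{1+xe^{-\eps}}\le(e^\eps-1)\ln(1+xe^{-\eps})\le2\eps\alpha_k\,.
\end{equation}

\emph{Two cases.}
Suppose that $z_k\le3/4$ for all $k\le n-2m$. Each of these terms of $R_3$ is at least $(1-e^{-\eps})/4\ge\eps/8$, so
\[
\cR_T(a)\ge\frac{(n-2m)\eps}8-m\,.
\]

Otherwise $\logit z_k$ has risen by at least $\ln(3(N-m-1))\ge\frac12\ln N$ by index $n-2m$. Note that $\logit y_1\ge0$. For every $l$ with $n-2m<l\le n-m$, inequality \eqref{eq:z} then gives
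\[
\frac{\ln N}{4\eps}\le\sum_{k\le l}\alpha_k\le\logit y'_l+\sum_{k<l}\xi_k\,.
\]
Average over these $m$ values of $l$, and use \eqref{eq:R2} and the bound on the terms of $R_1$. The right side averages to at most $R_1/m+\ln4+4(R_2+m)/m$. Hence
\[
\cR_T(a)\ge R_1+R_2\ge\frac{m\ln N}{16\eps}-2m\,.
\]
For large $C$, both bounds are at least $c\sqrt{NT\ln N}$.
\end{proof}

\end{document}
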